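# The Sample Complexity of Team Decisions with Overlapping Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sample complexity of team decision problems, where $m$ agents share a known reward and each acts on its own subset of a collection of independent signals with unknown laws. For disjoint subsets, subsampling theorems for free games give polynomial bounds that do not depend on the signal spaces. For overlapping subsets, the closest known bounds come from regularity lemmas and are of tower type. This leaves open whether polynomially many samples suffice and, if so, with which degree. We answer both questions. Let $L$ be the number of bits in a joint action. First, we construct $m$-agent teams on which every learner needs $\Omega_m(L^{2^{m-1}})$ samples to reach constant accuracy. Second, we give an algorithm that learns an $\varepsilon$-optimal policy for any $m$-agent team from $O_m((L/\varepsilon^2)^{2^{m-1}})$ samples, whatever the signal spaces. The optimal degree in $L$ is therefore exactly $2^{m-1}$. Third, we show that the worst-case regret over $T$ rounds is $T^{1-\Theta(2^{-h})}$, where $h$ is the length of the longest chain of intersections of the agents' views.

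## 1 Introduction

Team decision theory studies agents who pursue a common objective but act on different information (Radner, 1962). The agents may be sensors with overlapping fields of view, predictors holding different features, or a single controller that remembers different things at different times. We consider teams whose randomness comes from independent signals, each agent observing some of them. The reward is known, but the laws of the signals must be learned from samples. A policy assigns an action to every possible observation, so the usual uniform convergence bounds grow with the signal spaces and are vacuous when these are infinite. We ask how many samples are needed when nothing is assumed about the signal spaces, the bounded reward, or the way the views overlap.

**Related work.** Computing an optimal team policy is NP-hard already for two agents (Tsitsiklis and Athans, 1985). On the statistical side, Altabaa and Yang (2024) relate the difficulty of reinforcement learning in sequential teams to the information structure, with guarantees for finite spaces that grow with their sizes. For $n$ independent signals with $K$ values each, Guo et al. (2021) show that $\widetilde O(nK/\varepsilon^2)$ samples suffice for any class of policies. They remove the dependence on $K$ under a monotonicity assumption that general teams do not satisfy.

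A team with pairwise disjoint views is a free game, which is a form of dense constraint satisfaction problem. The value of such a problem is preserved by sampling a few variables (Goldreich et al., 1998; Alon et al., 2003; Barak et al., 2011; Aaronson et al., 2014). Bernasconi et al. (2026) obtain a sample size polynomial in the arity and polylogarithmic in the alphabet size. The optimal dependence $\varepsilon^{-2}$ was recently established for Max-Cut (Bender and Krauthgamer, 2026) and for every fixed arity and alphabet (Bei and Wu, 2026). In all these results, each decision depends on a single sampled object.

Decisions that depend on overlapping tuples of sampled objects appear in nondeterministic property testing, where one optimizes over colourings of the edges of a hypergraph. Lovász and Vesztergombi (2013) showed for graphs that a bounded sample suffices, and Gishboliner and Shapira (2014) gave an explicit bound. For $k$-uniform hypergraphs, Karpinski and Markó (2015) obtain a tower of height linear in $k$. These results estimate a value in a symmetric model and do not learn a policy. To our knowledge, no polynomial upper bound independent of the signal spaces was known for teams with overlapping views, and no lower bound showed that overlap makes learning harder.

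Our upper bound uses sample-average approximation (Kleywegt et al., 2002) in the two-phase form of Pla et al. (2026): a dictionary is sampled offline, and a backward recursion acts on observations outside it. For disjoint views, guessing the actions on a sample and responding to them goes back to Goldreich et al. (1998), and Aaronson et al. (2014) use it to remove players one at a time. Describing a function by its values on sampled slices is also the principle of the hypergraph regularization of Ishigami (2006). Our lower bound uses the number-on-the-forehead pattern of Chandra et al. (1983). Its basic step is a version of the Merlin–Arthur protocol of Aaronson and Wigderson (2009), which we compose with itself in the manner of Arora and Safra (1998). The new difficulty is that our verifier cannot choose the questions: each agent only sees a fixed subset of independent signals.

**Contribution.** First, we show that some teams of $m$ agents with $L$ action bits require $\frac12\lfloor L/6^m\rfloor^{2^{m-1}}$ samples at constant accuracy (Theorem 1). Second, we give an algorithm that needs at most $(4^{m+1}L/\varepsilon^2)^{2^{m-1}}$ samples on any such team (Theorem 2). Up to factors depending on $m$, each additional agent thus squares the worst-case sample complexity. If every agent sees at most $k$ signals, the same algorithm is polynomial in the number of agents, with the optimal exponent $2^k$ on $L$. Finally, we show that the exponent of $1/\varepsilon$ must also grow exponentially, and determine it within a factor of 16. As a consequence, $\sqrt T$ regret is impossible even with full feedback and a bounded number of actions (Theorem 3).

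## 2 Setting and objectives

### 2.1 Team decision problems

A team has $n$ signals and $m$ agents. Signal $X_i$ takes values in a measurable space $\mathcal X_i$, and $X=(X_1,\dots,X_n)$ has a product law $\mu$. Agent $j$ has a *view* $S_j\subseteq[n]$. It observes $X_{S_j}=(X_i)_{i\in S_j}$ and plays an action in $\{0,1\}^{L_j}$, where $L_j\ge1$. We write $L=\sum_jL_j$. The common reward is a measurable function $U(x,a)\in[0,1]$ of all signals and all actions.

A *policy* $f=(f_1,\dots,f_m)$ consists of measurable maps $x_{S_j}\mapsto f_j(x_{S_j})$. Its value and the optimal value are
$$V_\mu(f)=\mathbb E\,U\big(X,f_1(X_{S_1}),\dots,f_m(X_{S_m})\big),\qquad V^\star_\mu=\sup_fV_\mu(f).$$

A *learner* knows the views and $U$, but not $\mu$. It receives $N$ independent copies of $X$, may use its own randomness, and returns a policy $\hat f$. Its *loss* is $V_\mu^\star-\mathbb E\,V_\mu(\hat f)$. We seek guarantees that hold for every product law and do not involve the spaces $\mathcal X_i$. Independence is essential here: without it, a single agent predicting $X_2$ from $X_1$ would have to learn an arbitrary function.

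### 2.2 Depth of an information structure

**Definition 1 (Depth).** Let $\mathcal I$ be the family of all sets $\bigcap_{j\in J}S_j$ with $\emptyset\ne J\subseteq[m]$, and let $M=|\mathcal I|$. The *level* $\operatorname{lev}(I)$ of $I\in\mathcal I$ is the largest $s$ such that $\mathcal I$ contains a chain $I^0\supsetneq I^1\supsetneq\dots\supsetneq I^s=I$. The *depth* $h$ of the team is the largest level.

A strict subset has a strictly larger level. Along a decreasing chain, the nonempty set $\{j:I\subseteq S_j\}$ grows strictly, because it determines $I$. Hence, with $k=\max_j|S_j|$,
$$h\le\min\{m-1,\;k\},\qquad M\le\min\{2^m,\;m2^k\}.\tag{1}$$
Pairwise disjoint views have depth at most one. The views $S_j=[m]\setminus\{j\}$ have depth $m-1$.

## 3 Hardness of learning

We begin by showing that the degree in $L$ must double with every additional agent.

**Theorem 1 (Sample lower bound).** *Let $m\ge2$ and $L\ge6^m$. There is a team with $m$ finite-valued signals, $m$ agents with views $S_j=[m]\setminus\{j\}$, at most $L$ action bits and a $\{0,1\}$-valued reward, with the following property. Every learner that uses*
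$$N\le\tfrac12\big\lfloor L/6^m\big\rfloor^{2^{m-1}}$$
*samples has loss greater than $1/5$ under some product law with $V^\star_\mu=1$.*

*Proof sketch.* The last signal is a pair $(w,s)$, where $w$ is a random address in a large binary table and $s$ is the entry stored there. We design the reward so that the policy of agent $m$, who cannot see this signal, commits the team to the whole table. The team must then memorize the table from its samples.

For $m=2$, the table is a $D\times D$ matrix $Q$ over a finite field, and $w=(u,v)$. Agent 2 sees a random vector $y$ and is meant to play $c=Qy$. Agent 1 sees $(u,v,s)$ but not $y$, and plays a vector $\rho$ that is meant to be row $u$. The reward is one if $\langle\rho,y\rangle=c_u$ and $\rho_v=s$. Two different rows rarely pass the first test together, so agent 1 cannot win for both values of $s$. Actions of $O(D)$ bits thus commit the team to $D^2$ bits.

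To add an agent, we square the size of the table. The vectors $c$ and $\rho$ become too long to be played, so each is stored and read through the previous construction. Soundness is delicate because $\rho$ is chosen by an agent who knows where it will be read. We prove two properties by a joint induction: equal commitments decode to equal values, and different commitments decode to different values at a random address. Appendix A.1 contains the complete argument. ∎

Taking $L=2\cdot6^m$ gives a lower bound of $\exp(L^{\Omega(1)})$. No bound polynomial in $m$, $n$ and $L$ can therefore hold for all teams.

## 4 Near-optimal learning

### 4.1 Algorithm

Our algorithm matches the exponent of Theorem 1 by eliminating the views one at a time. Offline, it replaces the agents with a given view by an empirical best-response rule. Online, each agent evaluates these rules in reverse order on the signals it observes.

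**Offline phase.** An agent with view $I$ can simulate the signals it does not see. By independence, it suffices to combine its observation $x_I$ with the other coordinates of a sample $z$. To compute a best response, it also needs the actions that the other agents would take at $(x_I,z_{I^c})$. For a fixed dictionary $z^1,\dots,z^t$, the $t$ actions of agent $j$ depend on $x$ only through $x_{S_j\cap I}$. We therefore create a fictitious agent with view $S_j\cap I$, called a *messenger*, whose role is to announce them.

Nothing forces a messenger to be truthful. It is an ordinary member of the new team, with a longer action and a smaller view, and it is eliminated later in the same way.

---

**Algorithm 1** Eliminate-offline

**Input:** a team $\mathcal T_0$ with reward $U_0=U$, and an integer $\lambda\ge1$.

List $\mathcal I$ as $I_1,\dots,I_M$ in order of nondecreasing level. For $p=1,\dots,M$, with $I=I_p$:

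1. Split the agents of $\mathcal T_{p-1}$ into $E_p$ (view equal to $I$), $R_p$ (view strictly inside $I$) and $O_p$ (all others). Let $b_p$ be the number of action bits of $E_p$, and let $t_p=\lambda b_p$. If $b_p=0$, set $\mathcal T_p=\mathcal T_{p-1}$ and move to the next $p$.
2. Take $t_p$ fresh samples $z^1,\dots,z^{t_p}$.
3. For each $j\in O_p$, create a messenger $j'$ with view $S_j\cap I$ and action $(a_{j'}^1,\dots,a_{j'}^{t_p})\in(\{0,1\}^{L_j})^{t_p}$. Let $O_p'$ be the set of these messengers.
4. Breaking ties lexicographically, define the rule
$$r_p(x_I,a_{R_p},a_{O'_p})=\arg\max_{e\in\{0,1\}^{b_p}}\sum_{q=1}^{t_p}U_{p-1}\Big((x_I,z^q_{I^c}),\;e,\;a_{R_p},\;(a^q_{j'})_{j\in O_p}\Big).\tag{2}$$
5. Let $\mathcal T_p$ be the team with agents $R_p\cup O_p\cup O_p'$ and reward
$$U_p(x,a_{R_p},a_{O_p},a_{O_p'})=U_{p-1}\big(x,\;r_p(x_I,a_{R_p},a_{O'_p}),\;a_{R_p},\;a_{O_p}\big).\tag{3}$$

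**Output:** the rules $r_p$, represented by their dictionaries.

---

**Online phase.** The rule $r_p$ is defined at every observation, including those absent from the samples. Its inputs are $x_{I_p}$ and the actions of agents with smaller views, which are eliminated after step $p$. Each agent can therefore compute everything it needs without communication.

---

**Algorithm 2** Eliminate-online

**Input:** the rules $r_p$, an original agent $j$, and its observation $x_{S_j}$.

For $p=M,\dots,1$: if $b_p>0$ and $I_p\subseteq S_j$, set $a_{E_p}\leftarrow r_p(x_{I_p},a_{R_p},a_{O_p'})$.

**Output:** $\hat f_j(x_{S_j})=a_j$.

---

### 4.2 Theoretical guarantees

**Theorem 2 (Learning under any information structure).** *For every team of depth $h$, every product law and every integer $\lambda\ge1$, Algorithms 1 and 2 use $N\le\frac12(2\lambda L)^{2^h}$ samples and return a policy with*
$$V_\mu^\star-\mathbb E\,V_\mu(\hat f)\le M/\sqrt\lambda .$$
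*In particular, $(4M^2L/\varepsilon^2)^{2^h}$ samples suffice for loss $\varepsilon\in(0,1)$. Each decision takes at most $4^N$ evaluations of $U$.*

*Proof sketch for two agents.* Let $S_1=\{1\}$ and $S_2=\{2\}$. There are three eliminations.

(i) Agent 1 responds to a dictionary of $\lambda L_1$ samples. A messenger with empty view announces the actions of agent 2 on this dictionary, which takes $\lambda L_1L_2$ bits. If the announcement is truthful, the rule is empirical maximization over $2^{L_1}$ actions and loses at most $\lambda^{-1/2}$.

(ii) Agent 1 now follows a rule that is known once the announcement is given. Agent 2 responds to it using $\lambda L_2$ samples, with the same loss.

(iii) The announcement itself is chosen by empirical maximization on $\lambda^2L_1L_2$ samples.

In general, each elimination loses at most $\lambda^{-1/2}$. The length of a messenger's action is $\lambda$ times a product of two action lengths from earlier levels, so the number of bits is essentially squared once per level. This does not depend on how many views a level contains. The general case is proved in Appendix A.2. ∎

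By (1), Theorems 1 and 2 show that the worst-case sample complexity of $m$-agent teams is
$$\Theta_{m,\varepsilon}\big(L^{2^{m-1}}\big)\qquad\text{for every fixed }m\ge2\text{ and }\varepsilon\le1/5 .$$
If all views have size at most $k$, then $(4^{k+1}m^2L/\varepsilon^2)^{2^k}$ samples suffice. The team of Theorem 1 has $k=h=m-1$, so the exponents $2^k$ and $2^h$ on $L$ are optimal too. Particular structures can be much easier. For nested views, no messenger is ever created and the algorithm uses $\lambda L$ samples.

## 5 Regret minimization

Suppose now that the team plays repeatedly. In round $t$, the learner selects a policy $f_t$ from the signals of the previous rounds. A fresh signal vector is drawn from $\mu$, the agents act, and the whole vector is then disclosed. The regret is
$$\operatorname{Reg}(T)=\sum_{t=1}^T\big(V_\mu^\star-\mathbb E\,V_\mu(f_t)\big).$$
Theorem 1 relies on long actions, so it does not exclude a $\sqrt T$ rate for fixed $L$. The next result does.

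**Theorem 3 (Regret).**

*(i) For every team of depth $h$, rerunning Algorithm 1 on the past signals in each round, with a suitable $\lambda$, gives*
$$\operatorname{Reg}(T)\le4M\sqrt L\;T^{1-2^{-h}/2}.$$

*(ii) For every $h\ge4$ there is $c_h>0$ such that the following holds for every $T\ge1$. There is a team with $2h$ agents, depth at most $h$ and at most $4\cdot6^h$ action bits, on which every algorithm has*
$$\operatorname{Reg}(T)\ge c_h\,T^{1-8\cdot2^{-h}}$$
*under some product law. On the same team, every learner with $T$ samples has loss at least $c_hT^{-8\cdot2^{-h}}$ under some product law.*

For instance, ten agents with boundedly many actions can be forced to incur regret $\Omega(T^{3/4})$. In terms of samples, the worst-case exponent of $1/\varepsilon$ at depth $h\ge4$ lies between $2^{h-3}$ and $2^{h+1}$.

*Proof sketch.* Part (i) follows by summing the losses in Theorem 2. For part (ii), we start from the team of Theorem 1 with $m=h$ and actions of $O_h(D)$ bits. We expand each action into a table with $O_h(D^2)$ cells, so that the reward becomes a conjunction of conditions on pairs of cells. Two new signals select a random pair, and two copies of each agent report the selected cells. This is a standard two-prover simulation, in the style of Fortnow et al. (1994). The actions now have bounded length and the loss shrinks by a factor $O_h(D^4)$, while $D^{2^{h-1}}/2$ samples remain necessary. Details are in Appendix A.3. ∎

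## 6 Conclusion

We determined how overlapping information affects the sample complexity of team decisions. With independent signals, every team can be learned from a number of samples that does not depend on the signal spaces. For a fixed number of agents this number is polynomial, and its optimal degree in the action length is $2^{m-1}$. The worst-case regret exponent approaches one exponentially fast in the depth.

Two finer questions remain. The exponent of $1/\varepsilon$ is determined only up to a constant factor, and for disjoint views the known bounds for value estimation are sharper in $\varepsilon$ than Theorem 2. Our bounds are also tight only in the worst case over structures of a given depth, and the exponent of each individual structure is unknown. Our results concern samples only, and the algorithm is not computationally efficient.

## A Appendix

### A.1 Proof of Theorem 1

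**Notation and conventions.** Fix $m\ge2$ and an integer $D\ge1$. Let $\kappa=2^{m-1}$, and let $\mathbb F$ be the field with $2^{6\kappa}$ elements. A *message* is a vector of $\mathbb F^D$, and $\langle c,w\rangle=\sum_ic_iw_i$.

Let $P_1$ be a list of at most $4|\mathbb F|^2D$ vectors, with repetitions allowed, that contains the standard basis $e_1,\dots,e_D$ and satisfies
$$\Pr_{w\in P_1}\big[\langle c,w\rangle=0\big]\le7/|\mathbb F|\qquad\text{for every }c\ne0.\tag{4}$$
To obtain it, append $3|\mathbb F|^2D$ independent uniform vectors to the basis. For a fixed $c\ne0$, the number of appended vectors orthogonal to $c$ is binomial with mean $3|\mathbb F|D$. By Chernoff's bound, it exceeds $6|\mathbb F|D$ with probability at most $e^{-|\mathbb F|D}<|\mathbb F|^{-D}$. Some choice therefore works for all $c\ne0$. For that choice, the probability in (4) is at most $(6|\mathbb F|D+D)/(3|\mathbb F|^2D)\le7/|\mathbb F|$.

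Set $P_{\ell+1}=P_\ell\times P_\ell$, so that a point of $P_\ell$ is a tuple of $2^{\ell-1}$ vectors. The *challenges* $y_1,\dots,y_{m-1}$ are independent, with $y_\ell$ uniform on $P_\ell$.

**Proofs and decoding.** A *proof of order* 1 is empty. A proof of order $\ell+1$ is a tuple $(\rho,\pi^1,\pi^2,\pi^3)$, where $\rho$ is a message, said to be of *type* $\ell$, and each $\pi^i$ is a proof of order $\ell$. A proof of order $\ell$ thus contains $(3^{\ell-1}-1)/2$ messages, with types in $\{1,\dots,\ell-1\}$.

For $w\in P_\ell$, a message $c$ and a proof $\pi$ of order $\ell$, we define $\operatorname{Dec}_\ell(w,c,\pi)\in\mathbb F\cup\{\bot\}$. It also depends on $y_1,\dots,y_{\ell-1}$, which we leave implicit. Let $\operatorname{Dec}_1(w,c,\pi)=\langle c,w\rangle$. For $w=(u,v)\in P_{\ell+1}$ and $\pi=(\rho,\pi^1,\pi^2,\pi^3)$, put
$$\alpha=\operatorname{Dec}_\ell(u,c,\pi^1),\qquad\beta=\operatorname{Dec}_\ell(y_\ell,\rho,\pi^2),\qquad\gamma=\operatorname{Dec}_\ell(v,\rho,\pi^3).\tag{5}$$
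Then $\operatorname{Dec}_{\ell+1}(w,c,\pi)$ equals $\gamma$ if $\alpha=\beta\in\mathbb F$, and equals $\bot$ otherwise.

A *commitment of order* $\ell$ is any map from $(y_1,\dots,y_{\ell-1})$ to messages. A *prover of order* $\ell$ is a map from $(y_1,\dots,y_{\ell-1})$ to proofs of order $\ell$ in which no message of type $i$ depends on $y_i$. We repeatedly use two facts about a prover $(\rho,\pi^1,\pi^2,\pi^3)$ of order $\ell+1$. Its component $\rho$ is a commitment of order $\ell$. For each fixed $y_\ell$, the components $\pi^i$ are provers of order $\ell$.

**Completeness.** For a multilinear form $Q$ on $(\mathbb F^D)^{2^{\ell-1}}$, let $c_Q$ be the commitment of order $\ell$ defined by
$$\langle c_Q,\xi\rangle=Q(\xi,y_1,\dots,y_{\ell-1}),\qquad\xi\in\mathbb F^D.$$
The number of arguments on the right is $1+\sum_{i<\ell}2^{i-1}=2^{\ell-1}$, as required.

**Lemma 1 (Honest provers).** *For every $\ell\le m$, every such $Q$ and every $w\in P_\ell$, there is a prover $\pi_{Q,w}$ such that $\operatorname{Dec}_\ell(w,c_Q,\pi_{Q,w})=Q(w)$ for all challenges.*

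*Proof.* The case $\ell=1$ is the definition of $c_Q$. At order $\ell+1$, with $w=(u,v)$, take
$$\rho=c_{Q(u,\cdot)},\qquad\pi^1=\pi_{Q(\cdot,y_\ell),u},\qquad\pi^2=\pi_{Q(u,\cdot),y_\ell},\qquad\pi^3=\pi_{Q(u,\cdot),v}.$$
The message $\rho$ does not depend on $y_\ell$. By induction, the messages of type $i<\ell$ do not depend on $y_i$. This is therefore a prover. Since $c_Q=c_{Q(\cdot,y_\ell)}$, the induction hypothesis gives $\alpha=\beta=Q(u,y_\ell)$ and $\gamma=Q(u,v)$. ∎

**Soundness.** Let $\delta_\ell=7|\mathbb F|^{-1/2^{\ell-1}}$. Then $\delta_{\ell+1}^2=7\delta_\ell$, and $\delta_\ell\le\delta_m=7/64$ for $\ell\le m$. In particular, $3\delta_\ell\le\delta_{\ell+1}$ for $\ell<m$.

**Lemma 2 (Binding and separation).** *Let $\ell\le m$, and let $c,c'$ be commitments of order $\ell$.*

*(B) For every $w\in P_\ell$ and all provers $\pi,\pi'$, over the challenges,*
$$\Pr\big[c=c',\ \operatorname{Dec}_\ell(w,c,\pi)\text{ and }\operatorname{Dec}_\ell(w,c',\pi')\text{ are distinct elements of }\mathbb F\big]\le\delta_\ell.$$

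*(S) For all families of provers $(\pi_w)$ and $(\pi'_w)$, over the challenges and an independent uniform $w\in P_\ell$,*
$$\Pr\big[c\ne c',\ \operatorname{Dec}_\ell(w,c,\pi_w)=\operatorname{Dec}_\ell(w,c',\pi'_w)\in\mathbb F\big]\le\delta_\ell.$$

Here $c=c'$ means that the two messages agree at the realized challenges. In (S), the provers may depend on $w$, but the commitments may not.

*Proof.* For $\ell=1$, the event in (B) is empty, and (S) follows from (4). Assume both statements at order $\ell$. We write $y=y_\ell$ and $w=(u,v)$, and use the notation of (5), with primes for the second commitment and prover.

*Proof of (B) at order $\ell+1$.* On the event in question, we have $c=c'$, $\alpha=\beta\in\mathbb F$ and $\alpha'=\beta'\in\mathbb F$, and $\gamma,\gamma'$ are distinct elements of $\mathbb F$. If $\alpha=\alpha'$, then $\beta=\beta'$. Hence one of the following occurs:

- $c=c'$, and $\alpha,\alpha'$ are distinct elements of $\mathbb F$;
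- $\rho=\rho'$, and $\gamma,\gamma'$ are distinct elements of $\mathbb F$;
- $\rho\ne\rho'$ and $\beta=\beta'\in\mathbb F$.

The first two events have probability at most $\delta_\ell$ each, by (B) applied conditionally on $y$. The third has probability at most $\delta_\ell$, by (S) at the random point $y$, because $\rho$ and $\rho'$ do not depend on $y$. The total is at most $3\delta_\ell\le\delta_{\ell+1}$.

*Proof of (S) at order $\ell+1$.* Let $\mathcal E$ be the event in question. The messages $\rho,\rho'$ may depend on $v$, so we cannot apply (S) to them at the point $v$. We therefore introduce an independent copy $\tilde v$ of $v$. A tilde marks quantities computed at $(u,\tilde v)$ with the same challenges. Given $u$ and the challenges, the events $\mathcal E$ and $\tilde{\mathcal E}$ are independent and equally likely. By Jensen's inequality,
$$\Pr[\mathcal E]^2\le\Pr[\mathcal E\cap\tilde{\mathcal E}].$$
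Each of the following seven events has probability at most $\delta_\ell$.

| | Event | Statement used at order $\ell$ | Conditionally on |
|---|---|---|---|
| 1 | $c\ne c'$ and $\alpha=\alpha'\in\mathbb F$ | (S) at the point $u$ | $v,y$ |
| 2 | $\rho=\rho'$, and $\beta,\beta'$ are distinct in $\mathbb F$ | (B) | $u,v,y$ |
| 3 | $\alpha,\tilde\alpha$ are distinct in $\mathbb F$ | (B) with $c$ twice | $u,v,\tilde v,y$ |
| 4 | $\alpha',\tilde\alpha'$ are distinct in $\mathbb F$ | (B) with $c'$ twice | $u,v,\tilde v,y$ |
| 5 | $\rho\ne\tilde\rho$ and $\beta=\tilde\beta\in\mathbb F$ | (S) at the point $y$ | $u,v,\tilde v$ |
| 6 | $\rho'\ne\tilde\rho'$ and $\beta'=\tilde\beta'\in\mathbb F$ | (S) at the point $y$ | $u,v,\tilde v$ |
| 7 | $\tilde\rho\ne\tilde\rho'$ and $\operatorname{Dec}_\ell(v,\tilde\rho,\pi^3)=\operatorname{Dec}_\ell(v,\tilde\rho',\pi'^3)\in\mathbb F$ | (S) at the point $v$ | $u,\tilde v,y$ |

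In each use of (S), the commitments do not depend on the random point. Indeed, $c$ and $c'$ do not depend on $u$, no message of type $\ell$ depends on $y$, and $\tilde\rho,\tilde\rho'$ do not depend on $v$.

Suppose that $\mathcal E\cap\tilde{\mathcal E}$ holds and that none of the events 1–6 occurs. All four decodings succeed, so each $\alpha$ equals the corresponding $\beta$ and lies in $\mathbb F$.

- Since $c\ne c'$, excluding event 1 gives $\alpha\ne\alpha'$. Then $\beta\ne\beta'$, and excluding event 2 gives $\rho\ne\rho'$.
- Excluding event 3 gives $\beta=\tilde\beta$, and excluding event 5 then gives $\rho=\tilde\rho$.
- In the same way, excluding events 4 and 6 gives $\rho'=\tilde\rho'$.

Thus $\tilde\rho\ne\tilde\rho'$, and the two decodings in event 7 are $\gamma$ and $\gamma'$. These are equal elements of $\mathbb F$ on $\mathcal E$, so event 7 occurs. We conclude that $\Pr[\mathcal E]^2\le7\delta_\ell=\delta_{\ell+1}^2$. ∎

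**Team construction.** Let $W=\{e_1,\dots,e_D\}^\kappa\subseteq P_m$, so that $|W|=D^\kappa$. The first $m-1$ signals are the challenges, and the last is a pair $(w,s)\in W\times\{0,1\}$. Agent $j$ sees every signal except the $j$-th. Agent $m$ plays a message $c$. Agent $\ell<m$ plays all messages of type $\ell$ in a proof $\pi$ of order $m$. The reward is
$$U=\mathbf 1\{\operatorname{Dec}_m(w,c,\pi)=s\}.$$
A policy is exactly a commitment $c$ of order $m$, together with a prover for each pair $(w,s)$. There are at most $3^{m-1}$ messages of $6\kappa D$ bits each, hence at most $6^mD$ action bits.

For $\tau\in\{0,1\}^W$, let $\mu_\tau$ be the product law under which the challenges are uniform and the last signal is $(w,\tau(w))$, with $w$ uniform on $W$.

**Lemma 3 (Memorization).** *We have $V^\star_{\mu_\tau}=1$ for every $\tau$. If $\tau$ is uniform and a learner uses $N\le D^\kappa/2$ samples, then $\mathbb E[1-V_{\mu_\tau}(\hat f)]>1/5$.*

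*Proof.* A multilinear form can be given arbitrary values on tuples of basis vectors. Some form $Q$ therefore agrees with $\tau$ on $W$, and Lemma 1 yields a policy of value one.

Now fix any policy. Let $g(w,s)$ be its probability of reward, over the challenges, when the last signal is $(w,s)$. The same commitment is used for $s=0$ and $s=1$. By (B), the two winning events intersect with probability at most $7/64$. Hence
$$g(w,0)+g(w,1)\le71/64.\tag{6}$$
A fresh address $w$ is absent from the samples with probability at least $1-N/D^\kappa\ge1/2$. Given such an address, the samples and the learner's randomness, the bit $\tau(w)$ is uniform. By (6), the conditional probability of failure is then at least $57/128$. The expected loss is at least $57/256>1/5$. ∎

**Conclusion.** Take $D=\lfloor L/6^m\rfloor$. Lemma 3 bounds the loss on average over $\tau$, so the bound holds for at least one $\tau$. This proves Theorem 1. ∎

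**Remark 1 (Subsampling the value).** Suppose instead that $s$ is uniform and independent of $w$. By (6), the optimal value is at most $71/128$. Now restrict the last signal to at most $D^\kappa/4$ random values. Lemma 1 gives a policy that wins on every sampled pair whose address is not repeated, so the expected optimal value rises to at least $3/4$. For $m=2$, this is a free game whose value is preserved only by $\Omega(L^2)$ sampled questions. The subsample size linear in $L$ stated by Aaronson et al. (2014, Theorem 45), following Barak et al. (2011), is therefore too small. We do not use that statement.

### A.2 Proof of Theorem 2

We show that (i) the algorithms define a valid policy, (ii) each elimination loses at most $\lambda^{-1/2}$, and (iii) the number of samples is as claimed. Throughout, $S_j$ and $L_j$ denote the view and action length of any agent, original or messenger.

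**(i)** We first locate the messengers.

**Lemma 4 (Levels increase).** *All agents of $\mathcal T_p$ have views in $\{I_{p+1},\dots,I_M\}$. If the messenger $j'$ of $j$ is created at step $p$, then*
$$\operatorname{lev}(I_p)\le\operatorname{lev}(S_j)<\operatorname{lev}(S_{j'}).\tag{7}$$

*Proof.* The first claim holds for $p=0$. Assume it for $p-1$. The agents of $R_p\cup O_p$ have views different from $I_p$, hence later in the list. This gives the first inequality in (7). For $j\in O_p$, we have $S_j\not\subseteq I_p$, so $S_{j'}=S_j\cap I_p$ is a member of $\mathcal I$ strictly contained in $S_j$. This gives the second inequality, and shows that $S_{j'}$ also comes after $I_p$. ∎

In particular, $\mathcal T_M$ has no agents, and every agent ever present belongs to exactly one set $E_p$.

**Lemma 5 (Exact reconstruction).** *Algorithm 2 defines a policy $\hat f$ of the original team, and $U(x,\hat f(x))=U_M(x)$ for every $x$.*

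*Proof.* Given $x$, define the actions of all agents by
$$a_{E_p}(x)=r_p\big(x_{I_p},a_{R_p}(x),a_{O_p'}(x)\big),\qquad p=M,\dots,1,$$
skipping the steps with $b_p=0$. The agents of $R_p\cup O_p'$ belong to $\mathcal T_p$, so their actions have already been defined. Their views are contained in $I_p$. By backward induction, $a_{E_p}(x)$ depends only on $x_{I_p}$, and Algorithm 2 computes it whenever $I_p\subseteq S_j$. By (3), $U_p$ and $U_{p-1}$ take the same value at these actions. Chaining these equalities proves the identity. ∎

**(ii)** Fix any policy $f^0$ of the original team. For the analysis only, define a policy $f^p$ of $\mathcal T_p$ as follows. If $b_p=0$, let $f^p=f^{p-1}$. Otherwise, the agents of $R_p\cup O_p$ follow $f^{p-1}$, and the new messengers are truthful:
$$f^p_{j'}(x_{S_j\cap I_p})=\Big(f^{p-1}_j\big(x_{S_j\cap I_p},\,z^q_{S_j\setminus I_p}\big)\Big)_{q=1}^{t_p}.$$
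Let $J_p$ be the value of $f^p$ in $\mathcal T_p$, which is a function of the samples. All these objects are jointly measurable in the signals and the samples, since they are built by composition and finite maximization.

**Lemma 6 (One elimination).** $\mathbb EJ_p\ge\mathbb EJ_{p-1}-\lambda^{-1/2}$.

*Proof.* Assume $b_p>0$, and write $I=I_p$. Condition on the samples of the earlier steps and on $X_I=x_I$. For $e\in\{0,1\}^{b_p}$, define
$$G(e,z)=U_{p-1}\Big((x_I,z_{I^c}),\;e,\;f^{p-1}_{R_p\cup O_p}(x_I,z_{I^c})\Big),$$
$$\Gamma(e)=\mathbb E_{Z\sim\mu}G(e,Z),\qquad\hat\Gamma(e)=\frac1{t_p}\sum_{q=1}^{t_p}G(e,z^q).$$
The actions of $R_p$ depend only on $x_I$, and the messengers are truthful. Under $f^p$, the rule (2) therefore returns a maximizer $\hat e$ of $\hat\Gamma$. Let $e^0=f^{p-1}_{E_p}(x_I)$, which does not depend on the new dictionary.

Since $\mu$ is a product law, $X_{I^c}$ is independent of $X_I$ and of the samples, and has the law of $Z_{I^c}$. The conditional value of $f^{p-1}$ is thus $\Gamma(e^0)$. Given the new dictionary as well, the conditional value of $f^p$ is $\Gamma(\hat e)$. Since $\Gamma(e^0)=\mathbb E\hat\Gamma(e^0)\le\mathbb E\hat\Gamma(\hat e)$,
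$$\Gamma(e^0)-\mathbb E\,\Gamma(\hat e)\le\mathbb E\max_e\big(\hat\Gamma(e)-\Gamma(e)\big)\le\sqrt{\frac{b_p\ln2}{2t_p}}\le\frac1{\sqrt\lambda}.$$
The middle step is Hoeffding's maximal inequality for $2^{b_p}$ averages of $t_p$ independent variables in $[0,1]$. Removing the conditioning proves the lemma. ∎

We have $J_0=V_\mu(f^0)$, and $J_M=V_\mu(\hat f)$ by Lemma 5. Hence $\mathbb E\,V_\mu(\hat f)\ge V_\mu(f^0)-M/\sqrt\lambda$. The algorithm does not depend on $f^0$, so we may take the supremum over $f^0$.

**(iii)** Let $B_s$ be the total number of action bits of all agents ever present whose view has level at most $s$. The steps of level at most $s$ use $\lambda B_s$ samples in total. In particular, $N=\lambda B_h$.

**Lemma 7 (Sample count).** *For $0\le s\le h$, we have $\lambda B_s\le\frac12(2\lambda L)^{2^s}$.*

*Proof.* By (7), messengers have positive level, so $B_0\le L$. A messenger is determined by its parent $j$ and its step of creation $p$, and it has $t_pL_j$ bits. If its level is at most $s+1$, then (7) shows that both $S_j$ and $I_p$ have level at most $s$. Summing over these pairs $(p,j)$ gives
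$$B_{s+1}\le L+\lambda B_s\cdot B_s.$$
Let $Y=(2\lambda L)^{2^s}\ge2$, and assume $\lambda B_s\le Y/2$. Since $\lambda L\le Y/2\le Y^2/4$, we obtain $\lambda B_{s+1}\le Y^2/2$. ∎

**Conclusion.** The choice $\lambda=\lceil M^2/\varepsilon^2\rceil\le2M^2/\varepsilon^2$ gives loss at most $\varepsilon$ with the stated number of samples.

For the cost, let $C_p$ be the number of evaluations of $U$ used to evaluate $U_p$ directly, so that $C_0=1$. The rule $r_p$ costs $t_p2^{b_p}C_{p-1}$ evaluations. Since $b_p\le t_p$,
$$C_p=(1+t_p2^{b_p})C_{p-1}\le4^{t_p}C_{p-1}.$$
Evaluating every rule once therefore costs $\sum_p(C_p-C_{p-1})\le C_M\le4^N$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** In round $t$, let $\lambda_t=\lfloor t^{1/2^h}/(2L)\rfloor$, and put $\theta=2^{-h}/2$. If $\lambda_t\ge1$, Algorithm 1 needs at most $t/2\le t-1$ samples, which are available. Moreover, $\lambda_t\ge t^{1/2^h}/(4L)$, so the loss is at most $2M\sqrt L\,t^{-\theta}$. If $\lambda_t=0$, this quantity exceeds one, and any policy satisfies the same bound. Since $\theta\le1/2$, we have $\sum_{t\le T}t^{-\theta}\le2T^{1-\theta}$, which proves (i).

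**Local form of the reward.** For (ii), take the team of Appendix A.1 with $m=h$ and $D=\lceil(2T)^{1/\kappa}\rceil$. Call an *evaluation* an expression $\langle b,\xi\rangle$, where $b$ is the message at a fixed position of the joint action and $\xi\in P_1$ is determined by the signals.

By induction on $\ell$, each call to $\operatorname{Dec}_\ell$ returns a fixed evaluation if a fixed list of equalities between pairs of evaluations holds, and returns $\bot$ otherwise. Indeed, the list is empty for $\ell=1$. At order $\ell+1$, it consists of the three lists in (5), together with the equality between the evaluations for $\alpha$ and $\beta$. Consequently, the event $U=1$ is a conjunction of *reward equalities*. Each of them compares two evaluations, or compares one evaluation with $s$.

Let $C=P_1\times[D]$ be the set of *cells*, so that $|C|\le4|\mathbb F|^2D^2$. The *table* of a message $b$ assigns to the cell $(\xi,i)$ the pair
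$$\Big(b_i,\ \sum_{q\le i}b_q\xi_q\Big)\in\mathbb F^2.$$
A function $(\phi,\sigma):C\to\mathbb F^2$ is the table of some message if and only if it satisfies the *table equalities*
$$\phi(\xi,i)=\phi(\xi',i),\qquad\sigma(\xi,1)=\phi(\xi,1)\,\xi_1,\qquad\sigma(\xi,i+1)=\sigma(\xi,i)+\phi(\xi,i+1)\,\xi_{i+1}$$
for all admissible indices. In that case $\langle b,\xi\rangle=\sigma(\xi,D)$. Every table equality and every reward equality therefore reads at most two cells. We assign each equality to the ordered pair of cells that it reads, repeating the cell if there is only one.

**Team construction.** Add two independent signals $\omega_1,\omega_2$, uniform on $C$. Replace each agent $j$ by two copies. Copy $q\in\{1,2\}$ sees the signals in $S_j$ and $\omega_q$, and plays one element of $\mathbb F^2$ for each message of agent $j$. The reward is one if both conditions below hold, and zero otherwise.

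1. If $\omega_1=\omega_2$, the two copies of each agent play the same action.
2. Every equality assigned to $(\omega_1,\omega_2)$ holds, where the first cell is read from the first copies and the second cell from the second copies.

The new team has $2h$ agents, each of whom sees $h$ signals. Its depth is at most $h$ by (1). It has at most $4\cdot3^{h-1}\cdot6\kappa=4\cdot6^h$ action bits. Write $V'_\tau$ for its value under $\mu_\tau$ extended by $\omega_1,\omega_2$. Reporting the tables of a policy of value one gives $\sup_{f'}V'_\tau(f')=1$.

**Lemma 8 (Reduction).** *Every policy $f'$ of the new team determines a policy $f$ of the original team such that, for every $\tau$,*
$$1-V'_\tau(f')\ge\frac{1-V_{\mu_\tau}(f)}{|C|^2}.$$

*Proof.* Fix the original signals. As $\omega_1$ varies, the first copy of agent $j$ defines a function $(\phi,\sigma):C\to\mathbb F^2$ for each of its messages. Let $f_j$ play the message $b$ with $b_i=\phi(e_1,i)$. This depends only on the signals in $S_j$, so $f$ is a policy.

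Suppose that $f'$ earns reward one for all $|C|^2$ pairs $(\omega_1,\omega_2)$. By condition 1, the second copies define the same functions as the first. By condition 2, these functions are the tables of the messages played by $f$, and all reward equalities hold. So $f$ earns reward one. Equivalently, whenever $f$ fails, $f'$ fails for at least one pair. Averaging over the signals gives the claim. ∎

**Conclusion.** Let $\tau$ be uniform, and consider a policy $f'$ computed from at most $T\le D^\kappa/2$ samples of the new team. The sampled cells are independent of $\tau$ and of the other signals, so they act as internal randomness. Lemmas 3 and 8 give
$$\mathbb E\big[1-V'_\tau(f')\big]\ge\frac1{5|C|^2}\ge\frac1{80|\mathbb F|^4D^4}\ge c_hT^{-4/\kappa},\qquad c_h=\frac1{20480\,|\mathbb F|^4},$$
where we used $D\le4T^{1/\kappa}$. Since $4/\kappa=8\cdot2^{-h}$, this proves the statement on learners.

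The same bound applies to the policy selected in each of the $T$ rounds. Summing over the rounds, and choosing a $\tau$ whose regret is at least the average, gives $\operatorname{Reg}(T)\ge c_hT^{1-8\cdot2^{-h}}$. ∎
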